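# Sharp Minimax Error for the Logistic Part of a Contaminated Joint Model with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous and a binary response are often modeled jointly, and either of them may be recorded incorrectly. We determine how accurately the logistic coefficients of the joint model can then be estimated. Randomly selected rows have one response corrupted at rate $\epsilon_1$, both responses at rate $\epsilon_2$, and arbitrary entries at rate $\epsilon_3$. The rates are known and their sum stays below a constant smaller than $1/2$. We assume standard Gaussian predictors, bounded $s$-sparse coefficients in $\mathbb R^p$, and separated class regressions. The noise level is bounded above and below, and the logistic vector has norm at most $R$ and bounded away from zero. We obtain the minimax rate for all such contamination rates. If $\epsilon_1>0$ is fixed, $\epsilon_2,\epsilon_3\to0$, $p\to\infty$ and $s\log(ep/s)=n^{o(1)}$, the smallest error attainable with probability $0.9$ is
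$$
(1+o(1))\,\frac{-\log(1-\epsilon_1)}{2}\,\max\left\{\frac1{\sqrt{\log n}},\ \frac{R}{\log(1/\epsilon_2)},\ \frac1{\sqrt{\log(1/\epsilon_3)}}\right\}.
$$
When only one response is ever corrupted, knowing which one permits the parametric rate. Without that knowledge the rate in the same regime is $1/\sqrt{\log n}$, and we find the exact constant. The unpenalized density power divergence estimator can be inconsistent even when all labels and predictors are clean.

## 1 Introduction

A wafer leaving a lapping machine receives a thickness measurement $y$ and a pass-or-fail label $z$. Deng and Jin (2015) and Kang et al. (2018) describe such data by a logistic regression for $z$ and a separate linear regression for $y$ within each class. Wang, Jin and Kang (2026) fit this model by minimizing the density power divergence (DPD) of Basu et al. (1998). They test their estimator under seven contamination schemes, one for each nonempty subset of $\{x,y,z\}$, where $x$ denotes the predictors.

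These schemes are not equally difficult, because the two responses check each other. A record whose label says "pass" while its thickness fits only the "fail" regression is visibly wrong. It does not reveal which response is wrong, however, and a record with two wrong responses can look normal. We ask how much this partial check is worth for estimating the logistic coefficients $\eta$.

### 1.1 Review of Existing Minimax Results

Under the model of Huber (1964), where a fraction $\epsilon$ of rows is arbitrary, regular parameters have an unavoidable error of order $\epsilon$ (Chen, Gao and Ren, 2018; Gao, 2020). Two recent papers show that restricted contamination allows consistency, and they are the closest to this work.

Diakonikolas et al. (2026) study Gaussian linear regression with clean predictors. They obtain the rate $\sqrt{p/n}+\epsilon/\sqrt{\log(e+n\epsilon^2/p)}$, up to constants. We borrow two of their ideas: extracting information from the tails of the design, and matching many contaminated laws at once before applying Fano's inequality.

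Ma et al. (2024) study missing-data models in which the observed density lies between $1-\epsilon$ times the model density and the model density itself. For a Gaussian mean and fixed $\epsilon$, their error has order $-\log(1-\epsilon)/\sqrt{\log n}$. A bracket of this kind appears in our problem, approximately and only in the tails.

Contamination of individual cells was formalized by Alqallaf et al. (2009). Liu et al. (2021) use linear redundancy between coordinates to reduce its effect. Without its labels, our model is a mixture of experts, whose identifiability and estimation were studied by Jiang and Tanner (1999) and Ho, Yang and Jordan (2022). To our knowledge, no earlier result gives the error for $\eta$ when these kinds of contamination occur together.

### 1.2 Our Contribution

We work with Gaussian predictors, randomly selected rows and the bounded, separated parameter space of Section 2. Theorem 1 gives the minimax rate for $\eta$ as a function of three contamination rates. It also gives the exact constant when single-response errors predominate and the effective dimension grows subpolynomially. In contrast to linear regression, clean predictors do not suffice for consistency. Consistency does hold if, in addition, no row has both responses corrupted.

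Theorem 2 gives the price of not knowing which response is contaminated. Proposition 1 shows that the unpenalized DPD estimator misses the optimal error by an unbounded factor.

Section 2 states the two theorems, and Section 3 constructs the estimator. Section 4 treats the DPD estimator, Section 5 works through an example, and Section 6 lists open questions. All proofs are in the Supplement.

## 2 Minimax Error

Let $\pi(t)=1/(1+e^{-t})$. For $\theta=(\beta,\omega,\eta,\sigma)$, a clean row has the law $P_\theta$ given by
$$
x\sim N(0,I_p),\qquad P(z=1\mid x)=\pi(x^\top\eta),\qquad y\mid z,x\sim N\big(zx^\top\beta+(1-z)x^\top\omega,\ \sigma^2\big).
$$
Fix constants $B\ge2$, $R>0$ and $\bar\epsilon<1/2$. Assume $p\ge3$, $2\le s\le p$ and $d:=s\log(ep/s)\le n$. The parameter space $\Theta$ consists of all $\theta$ for which $\beta,\omega,\eta$ each have at most $s$ nonzero entries and
$$
\|\beta\|,\|\omega\|\le B,\qquad \|\beta-\omega\|\ge 1/B,\qquad 1/B\le\sigma\le B,\qquad R/B\le\|\eta\|\le R .
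$$
Norms are Euclidean. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on $(B,R,\bar\epsilon)$.

Let $0<\epsilon=\epsilon_1+\epsilon_2+\epsilon_3\le\bar\epsilon$. Each of $n$ independent clean rows is assigned a type, independently of everything else.

| Type | Probability | Permitted change | Schemes of Wang et al. |
|---|---|---|---|
| 0 | $1-\epsilon$ | none | |
| 1 | $\epsilon_1$ | at most one of $y,z$ | $Y$, $Z$ |
| 2 | $\epsilon_2$ | $y$ and $z$ | $(Y,Z)$ |
| 3 | $\epsilon_3$ | any | the four involving $X$ |

The changes may be randomized and may depend on the clean row and on $\theta$. Let $\mathcal G(\theta)$ be the set of resulting laws of one row. The data are i.i.d. from some $G\in\mathcal G(\theta)$. The minimax error is
$$
\mathcal M=\inf\Big\{r:\ \text{some }\hat\eta\text{ has }\sup_{\theta\in\Theta}\ \sup_{G\in\mathcal G(\theta)}G^{n}\big(\|\hat\eta-\eta\|>r\big)\le0.1\Big\}.
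$$
The estimator may depend on $\Theta$ and on the three rates. Put $\lambda=-\log(1-\epsilon)$, $N=n\epsilon^2/d$, and
$$
\tau_1=\sqrt{\log(e+N)},\qquad \tau_2=\frac{\log(e\epsilon/\epsilon_2)}{R},\qquad \tau_3=\sqrt{\log(e\epsilon/\epsilon_3)},\qquad \tau=\min(\tau_1,\tau_2,\tau_3).
$$
For $j=2,3$ we set $\tau_j=\infty$ if $\epsilon_j=0$. In asymptotic statements, $n,p,s$ and the three rates may all vary.

**Theorem 1.** *Under the assumptions above:*

1. *$\mathcal M\asymp\sqrt{d/n}+\epsilon/\tau$.*
2. *If $\tau\to\infty$, then*
$$
\mathcal M\le(1+o(1))\frac{\lambda}{2\tau}.
$$
*This holds with equality if, in addition, $p\to\infty$ and $\log d=o(\log N)$. It also holds with equality, in any dimension, if $\tau=\tau_2$.*

The lower bounds use less than the model permits. In type 1 rows, an independent fair coin decides which response may change. In type 3 rows, only $x$ changes. The theorem therefore holds whichever of the four schemes involving $X$ is used for type 3.

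The restriction $\bar\epsilon<1/2$ is necessary. Flipping half the labels at random makes $(\beta,\omega,\eta)$ indistinguishable from $(\omega,\beta,-\eta)$.

Now let $\epsilon_2=\epsilon_3=0$. Write $\mathcal M_Y$ for the minimax error when only $y$ may change, and $\mathcal M_Z$ when only $z$ may change. Write $\mathcal M_{Y\cup Z}$ for the minimax error over the union of these two models. In the union, one response is clean in every row, but we are not told which.

**Theorem 2.** *Under the same assumptions, with $\epsilon_2=\epsilon_3=0$:*

1. *$\mathcal M_Y\asymp\mathcal M_Z\asymp\sqrt{d/n}$.*
2. *If $N\to\infty$ and $\log d=o(\log N)$, then*
$$
\mathcal M_{Y\cup Z}=(1+o(1))\frac{\lambda}{\sqrt{8\log N}} .
$$

Part 1 is the expected baseline, since discarding the corrupted response leaves a logistic regression or a mixture of experts. Part 2 shows that, for fixed $\epsilon$ and $d=n^{o(1)}$, no estimator attains even a polynomial rate uniformly over both models.

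## 3 Estimation Procedure

### 3.1 Probability Brackets

Let $\mathcal E$ consist of the sets $E=A\times F$ of the following form.

- $A\subset\mathbb R^p$ is an intersection of at most 12 closed half-spaces with $6s$-sparse normals.
- $F=(I_0\times\{0\})\cup(I_1\times\{1\})$, where $I_0,I_1$ are closed intervals, possibly empty or unbounded.

Let $F^+$ be the set of pairs $(y,z)$ that agree with some point of $F$ in at least one coordinate. Let $\Gamma$ be the standard Gaussian measure, and define
$$
L_\theta(E)=(1-\epsilon)P_\theta(E),\qquad
U_\theta(E)=L_\theta(E)+\epsilon_1P_\theta(A\times F^+)+\epsilon_2\Gamma(A)+\epsilon_3 .
$$
A type 1 row can end in $E$ only if it starts in $A\times F^+$. A type 2 row can do so only if $x\in A$. Hence $L_\theta\le G\le U_\theta$ for every $G\in\mathcal G(\theta)$.

Let $G_n$ be the empirical law. Given tolerances $(a,\nu)$, we *accept* $\theta\in\Theta$ if
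$$
L_\theta(E)\le(1+a)G_n(E)+a\nu\quad\text{and}\quad G_n(E)\le(1+a)U_\theta(E)+a\nu\qquad\text{for all }E\in\mathcal E .
$$
The accepted set is compact. It is determined by the sets $E$ with rational parameters, which settles measurability.

The estimator $\hat\eta$ is the center of the smallest ball containing the $\eta$-components of all accepted parameters. If none is accepted, $\hat\eta=0$. This is a minimum distance construction in the spirit of Donoho and Liu (1988). We do not claim that it can be computed efficiently.

### 3.2 Selecting the Tolerances

We use one of the pairs
$$
\text{coarse: }(a,\nu)=\big(C_1\sqrt{d/n},\ 1/2\big),\qquad \text{fine: }(a,\nu)=\big(\epsilon/\log N,\ (\log N)^4/N\big).
$$
The fine pair is used when $\tau$ exceeds a large constant.

Its purpose is to reach the tails of the design, where one class is rare and the two regressions are far apart. There, imitating the rare class requires changing both responses. Type 1 rows can remove a fraction $\epsilon_1$ of that class but can add almost nothing to it, so the log-odds are determined to within about $\lambda$. The three quantities $\tau_j$ measure how far out this remains true before sampling noise, type 2 rows or type 3 rows hide the rare class.

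## 4 Comparison with the DPD Estimator

For $\alpha>0$, the loss of Wang et al. (2026) is
$$
Q_\alpha=\frac1n\sum_{i=1}^n\left[\frac{\pi_i^{1+\alpha}+(1-\pi_i)^{1+\alpha}}{\sqrt{1+\alpha}}-\Big(1+\frac1\alpha\Big)e^{-\alpha r_i^2/(2\sigma^2)}\,\pi_i^{\alpha z_i}(1-\pi_i)^{\alpha(1-z_i)}\right],
$$
where $\pi_i$ and $r_i$ are the fitted probability and regression residual of row $i$.

**Proposition 1.** *Fix $p$, $\theta\in\Theta$, $\alpha>0$ and $\epsilon=\epsilon_1$. Double the regression error of every type 1 row and change nothing else. Let $\hat\eta_{\rm DPD}$ come from minimizing the unpenalized $Q_\alpha$, up to $o(1)$, with the true $\sigma^2$. Then, almost surely,*
$$
\liminf_{n\to\infty}\|\hat\eta_{\rm DPD}-\eta\|\ge c_\alpha\epsilon,
$$
*where $c_\alpha>0$ depends only on $(\alpha,B,R)$.*

The joint loss thus passes outliers in $y$ on to the logistic fit. For fixed $p$ and $\epsilon$, the worst-case error of this estimator exceeds $\mathcal M$ by a factor of at least order $\sqrt{\log n}$.

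## 5 Case Study: Two Unreliable Gauges

Suppose that the predictors are clean and that each response gauge fails with probability $\delta\le\bar\epsilon/2$, independently of the true values. Fix $p$ and let $n\to\infty$. By Theorem 1, the attainable error depends on how the failures coincide.

| The gauges fail | $(\epsilon_1,\epsilon_2)$ | Minimax error for large $n$ |
|---|---|---|
| never together | $(2\delta,\ 0)$ | $\asymp\delta/\sqrt{\log n}$ |
| independently | $(2\delta(1-\delta),\ \delta^2)$ | $(1+o(1))\,R\delta/\log(1/\delta)$ as $\delta\to0$ |
| always together | $(0,\ \delta)$ | $\asymp\delta$ |

Rare predictor errors matter more than equally rare double failures. In the regime of the abstract, start from $\epsilon_2=\epsilon_3=0$ and fix $0<b<1$. Setting $\epsilon_2=n^{-b}$ leaves the error asymptotically unchanged. Setting $\epsilon_3=n^{-b}$ multiplies it by $b^{-1/2}$.

## 6 Conclusion

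Under our assumptions, the continuous response protects the logistic coefficients against single-response errors. The remaining error decays only logarithmically, and Theorem 1 shows how double failures and predictor errors limit this protection.

Several questions remain open. When $d$ is a power of $n$ and $\tau=\tau_1$, we know the rate but not the constant. We have not treated separately prescribed, unequal rates for the two responses, or adaptation to unknown rates. We also do not know whether a polynomial-time estimator attains these errors in high dimensions.

---

# SUPPLEMENTARY MATERIAL

## S.1 Preliminaries

### S.1.1 Restatement of the bound of Li, Long and Srinivasan (2001)

There is an absolute constant $C_0$ with the following property. Consider a class of sets with VC dimension at most $v$, where $v\ge1$. Let $0<a\le1$, $0<\nu\le1/2$ and $n\ge C_0v\log(1/\nu)/(a^2\nu)$. Then, with probability at least $0.95$, every set $E$ in the class satisfies
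$$
|G_n(E)-G(E)|\le \tfrac a3\,\{G_n(E)+G(E)+\nu\}. \tag{S1}
$$

The class $\mathcal E$ has VC dimension at most $Cd$. To see this, put $k=\min(6s,p)$, so that $\binom pk\le e^{6d}$ and $k+1\le7d$. If $m\ge k+1$ points are shattered, Sauer's lemma gives
$$
2^m\le e^{72d}\,\{em/(k+1)\}^{12(k+1)}(m+1)^4,
$$
which forces $m\le Cd$.

Thus (S1) applies to the coarse pair when $C_1$ is large and $a\le1$. It applies to the fine pair when $N$ is large, because then $na^2\nu=d\log^2N$. On the event (S1), the true parameter is accepted and $|G_n-G|\le a$ on $\mathcal E$.

Any two accepted parameters are *compatible*, meaning that
$$
L_\theta(E)\le(1+3a)U_{\theta'}(E)+3a\nu\qquad\text{for all }E\in\mathcal E, \tag{S2}
$$
and that the same holds with $\theta$ and $\theta'$ exchanged. The rest of the upper bound is deterministic.

### S.1.2 Reduction to six dimensions

For a pair $\theta,\theta'$, let $W$ be the span of their six coefficient vectors. Every vector of $W$ is $6s$-sparse. Under both parameters, the responses depend on $x$ only through its projection on $W$. We identify $W$ isometrically with $\mathbb R^m$, $m\le6$. Every box in $\mathbb R^m$ then gives an admissible set $A$.

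Let $A(x_0)$ be the cube with center $x_0$ and side $2/3$. It lies within distance 1 of $x_0$, so
$$
\Gamma(A(x_0))\ge c\exp\{-(\|x_0\|+1)^2/2\}. \tag{S3}
$$
Any sequence of pairs has a subsequence along which $m$ is constant and $\theta,\theta',\epsilon$ converge in these coordinates.

## S.2 Proof of Theorem 1: Upper Bounds

### S.2.1 Control of the regression parameters

**Lemma S1.** *Compatible parameters satisfy $\|\theta-\theta'\|\le C(\epsilon+a)$.*

*Proof.* By (S2), $|P_\theta(E)-P_{\theta'}(E)|\le\rho:=2\epsilon+6a$ on $\mathcal E$.

Suppose $h=\eta-\eta'\ne0$. On $A=A(2h/\|h\|)$ we have $x^\top h\ge\|h\|$, and both logits are bounded. The set $A\times\mathbb R\times\{1\}$ therefore gives $\|h\|\le C\rho$.

Next put $w=\beta/\sigma-\beta'/\sigma'$ and $b=\operatorname{sign}(1/\sigma-1/\sigma')$. Take $A=A(-2w/\|w\|)$, or $A(0)$ if $w=0$. On $A$,
$$
\frac{b-x^\top\beta}{\sigma}-\frac{b-x^\top\beta'}{\sigma'}\ge\Big|\frac1\sigma-\frac1{\sigma'}\Big|+\|w\|,
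$$
and both fractions on the left are bounded. The set $A\times(-\infty,b]\times\{1\}$ has $P_\theta$-probability $\int_A\pi(x^\top\eta)\,\Phi((b-x^\top\beta)/\sigma)\,d\Gamma$, where $\Phi$ is the standard normal distribution function. Hence
$$
|1/\sigma-1/\sigma'|+\|w\|\le C(\rho+\|h\|).
$$
The same argument with $z=0$ handles $\omega$. ∎

**Lemma S2.** *If $a,\epsilon_2,\epsilon_3\to0$, every sequence of compatible pairs satisfies $\|\beta-\beta'\|+\|\omega-\omega'\|\to0$.*

*Proof.* Pass to a convergent subsequence and denote the limits by the same letters. They satisfy
$$
(1-\epsilon)P_\theta(E)\le(1-\epsilon)P_{\theta'}(E)+\epsilon P_{\theta'}(A\times F^+)
$$
and the exchanged inequality, with $\epsilon<1/2$.

Choose $u\in\mathbb R^m$ such that $|u^\top(\mu-\mu')|\ge2$ for any two distinct vectors $\mu,\mu'$ among $\beta,\omega,\beta',\omega'$. Put $A=A(Tu)$ and $I(\mu)=Tu^\top\mu+[-T,T]$, and let $T\to\infty$. Uniformly on $A$, the regression with coefficient $\mu'$ gives $I(\mu)$ probability $1-O(e^{-cT^2})$ if $\mu'=\mu$, and $O(e^{-cT^2})$ otherwise. All label probabilities on $A$ are at least $e^{-O(T)}$.

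If $\beta\ne\beta'$ and $\omega\ne\omega'$, take $I_1=I(\beta)$ and $I_0=I(\omega)$. Dividing by $\Gamma(A)$ gives $1-\epsilon\le\epsilon$ in the limit, a contradiction.

If $\beta\ne\beta'$ and $\omega=\omega'$, then $\beta,\beta',\omega$ are distinct. Taking $F=I(\beta)\times\{1\}$ gives
$$
(1-\epsilon-o(1))\,P_\theta(x\in A,z=1)\le(\epsilon+o(1))\,P_{\theta'}(x\in A,z=1).
$$
Taking $F=I(\beta')\times\{1\}$ gives the exchanged inequality. Their product contradicts $\epsilon<1/2$. The remaining case is symmetric. ∎

### S.2.2 The tail inequality

**Lemma S3.** *Let $\tau\to\infty$ and use the fine tolerances. Every sequence of compatible pairs satisfies $\|\eta-\eta'\|=O(\lambda/\tau)$. Moreover,*
$$
|w^\top(\eta-\eta')|\le(1+o(1))\lambda/\tau
$$
*for every sequence $w$ with $\|w\|\le\sqrt2$ and $|w^\top\eta|\le R+o(1)$. If $\epsilon_2=0$ throughout, the condition on $w^\top\eta$ is not needed.*

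*Proof.* The definitions give
$$
a=o(\epsilon),\qquad \nu\le e^{-(1-o(1))\tau^2},\qquad \epsilon_2\le \epsilon e^{1-R\tau},\qquad \epsilon_3\le \epsilon e^{1-\tau^2}. \tag{S4}
$$
It suffices to argue along a convergent subsequence, whose limits we mark by bars. By Lemma S2, $\bar\beta=\bar\beta'$ and $\bar\omega=\bar\omega'$. Call a fixed $w\in\mathbb R^m$ *good* if
$$
\|w\|<\sqrt2,\qquad 0<|w^\top\bar\eta|<R,\qquad 0<|w^\top\bar\eta'|<R,\qquad \kappa:=\tfrac12|w^\top(\bar\beta-\bar\omega)|>0 .
$$
If $\epsilon_2=0$ throughout, omit the two upper bounds $R$. The good vectors form a nonempty symmetric open set. Below, $c$ may depend on $w$.

*Step 1: a set that isolates class 0.* For good $w$, take
$$
A=A(\tau w),\qquad I=\tau w^\top\bar\omega+[-\kappa\tau,\kappa\tau],\qquad E=A\times I\times\{0\}.
$$
Let $q(x)=\pi(-x^\top\eta)$, and let $\psi(x)$ be the probability of $I$ under $N(x^\top\omega,\sigma^2)$. Define $q',\psi'$ from $\theta'$ in the same way.

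On $A$, both $x^\top\omega$ and $x^\top\omega'$ equal $\tau w^\top\bar\omega+o(\tau)$, while $x^\top\beta'=\tau w^\top\bar\beta+o(\tau)$. So, uniformly on $A$, we have $\psi\to1$, and $N(x^\top\beta',\sigma'^2)$ gives $I$ probability at most $e^{-c\tau^2}$.

On the segment from $(\omega,\sigma)$ to $(\omega',\sigma')$, the gradient of $\psi(x)$ with respect to these parameters is $O(\tau e^{-c\tau^2})$. Lemma S1 gives $\|\theta-\theta'\|=O(\epsilon)$. Thus $\psi'-\psi=o(\epsilon)$, and
$$
(1-\epsilon)\psi'+\epsilon=\psi+(1-\epsilon)(\psi'-\psi)+\epsilon(1-\psi)=(1+o(\epsilon))\,\psi. \tag{S5}
$$

*Step 2: comparing the class probabilities.* Let $S=\int_Aq'\,d\Gamma$. By the form of $q'$ and by (S3),
$$
S\ge\Gamma(A)\,e^{-(|w^\top\bar\eta'|+o(1))\tau},\qquad \Gamma(A)\ge e^{-(\|w\|^2/2+o(1))\tau^2}.
$$
Since $w$ is good, (S4) shows that $\epsilon e^{-c\tau^2}\Gamma(A)$, $\epsilon_2\Gamma(A)$, $\epsilon_3$ and $a\nu$ are all $o(\epsilon S)$.

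Here $F^+=\{z=0\}\cup\{y\in I\}$, so $P_{\theta'}(A\times F^+)\le S+e^{-c\tau^2}\Gamma(A)$. Now (S2) and (S5) give
$$
(1-\epsilon)\int_Aq\psi\,d\Gamma\le(1+o(\epsilon))\int_Aq'\psi\,d\Gamma .
$$
Consequently, some $x\in A$ satisfies
$$
\log\frac{q(x)}{q'(x)}=\log(1+e^{x^\top\eta'})-\log(1+e^{x^\top\eta})\le(1+o(1))\lambda. \tag{S6}
$$

*Step 3: from probabilities to coefficients.* Dividing (S6) by $\tau$ gives $(w^\top\bar\eta')_+\le(w^\top\bar\eta)_+$. Exchanging the parameters, and replacing $w$ by $-w$, shows that $w^\top\bar\eta=w^\top\bar\eta'$ for all good $w$. Hence $\bar\eta=\bar\eta'$.

Put $h=\eta'-\eta$ and choose the sign of $w$ so that $w^\top\bar\eta>0$. By the mean value theorem, the left side of (S6) equals $\pi(\xi)\,x^\top h$ with $\xi\to\infty$. Since $\|x-\tau w\|\le1$, this and the exchanged inequality give
$$
\tau|w^\top h|\le(1+o(1))\lambda+\|h\|.
$$
Applying this to a basis of good vectors gives $\|h\|=O(\lambda/\tau)$.

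Every limit point $g$ of $\tau h/\lambda$ then satisfies $|w^\top g|\le1$ for all good $w$. The same holds on their closure, which is $\{\|w\|\le\sqrt2,\ |w^\top\bar\eta|\le R\}$, or the whole ball if $\epsilon_2=0$. For a sequence $w$ as in the statement, all limit points of its projections on $W$ lie in this closure. ∎

The lemma holds for every sequence of pairs and directions, so its bounds are uniform over them.

### S.2.3 From widths to a radius

The next lemma strengthens the dimension-free form of the theorem of Jung (1901). That theorem reaches the same conclusion when the hypothesis holds for all $\|w\|\le\sqrt2$.

**Lemma S4.** *Let $u$ be a unit vector and let $K\subset\mathbb R^p$ be compact. Suppose that $|w^\top(v-v')|\le1$ for all $v,v'\in K$ and all $w$ with $\|w\|\le\sqrt2$ and $|w^\top u|\le1$. Then $K$ lies in a ball of radius $1/2$.*

*Proof.* Let the smallest enclosing ball have center $0$ and radius $r>0$. Its center lies in the convex hull of its contact points. So there are unit vectors $v_i$ with $rv_i\in K$, and weights $\mu_i>0$ with $\sum_i\mu_iv_i=0$. Write $v_i=t_iu+v_i^\perp$ with $v_i^\perp\perp u$.

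There are $i,j$ with $t_i\ge0\ge t_j$ and $\langle v_i^\perp,v_j^\perp\rangle\le0$. If all $t_i$ vanish, this follows from $\sum_j\mu_j\langle v_1,v_j\rangle=0$. Otherwise the index sets $\{t_i>0\}$ and $\{t_j\le0\}$ are both nonempty. The weighted sums of $v^\perp$ over them are opposite vectors, so some cross term is nonpositive.

Put $t=t_i-t_j\le2$ and $b=\|v_i^\perp-v_j^\perp\|$. Then $b^2\ge2-t_i^2-t_j^2$ and $t^2+b^2\ge2$.

If $t\le b$, the vector $w=\sqrt2(v_i-v_j)/\|v_i-v_j\|$ is admissible, and $w^\top(v_i-v_j)\ge2$.

If $t>b$, then $t>1$. From $(1-t_i)(1+t_j)\ge0$ we get $t_i^2+t_j^2\le1+(t-1)^2$, so $b^2\ge t(2-t)\ge(2-t)^2$. The vector $w=u+(v_i^\perp-v_j^\perp)/b$, or $w=u$ if $b=0$, is admissible, and $w^\top(v_i-v_j)=t+b\ge2$.

In both cases the hypothesis gives $2r\le1$. ∎

### S.2.4 Completion of the upper bounds

Let $\tau\to\infty$, work on the event (S1), and put $u=\eta/\|\eta\|$ for the true $\eta$. By Lemma S3, all accepted $\eta'$ lie within $o(1)$ of $\eta$. Hence $\|w\|\le\sqrt2$ and $|w^\top u|\le1$ imply $|w^\top\eta'|\le R+o(1)$.

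Apply Lemma S3 to all accepted pairs, and then apply Lemma S4 after rescaling. The accepted $\eta'$, which include $\eta$, lie in a ball of radius $(1+o(1))\lambda/(2\tau)$. This proves the upper bound in part 2.

That bound holds along every sequence with $\tau\to\infty$. So there is a constant $\tau_0$ such that $\mathcal M\le\lambda/\tau\le2\epsilon/\tau$ whenever $\tau\ge\tau_0$.

For $\tau<\tau_0$, the coarse tolerances and Lemma S1 give
$$
\mathcal M\le C\big(\sqrt{d/n}+\epsilon\big)\le C\big(\sqrt{d/n}+\tau_0\epsilon/\tau\big).
$$
If the coarse $a$ exceeds 1, the estimator $0$ already satisfies this bound. ∎

## S.3 Proof of Theorem 1: Lower Bounds

Let $e_1,\dots,e_p$ be the coordinate vectors. Fix $\beta=e_1$, $\omega=0$, $\sigma=1$ and $\eta_0=(3R/4)e_1$. All perturbation sizes below satisfy $h\le\min(1,R/4)$, which keeps the parameters in $\Theta$. Rows are left unchanged unless a change is specified. Put $\lambda_1=-\log(1-\epsilon_1)$.

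### S.3.1 Hiding an interval of logits

Given $x$, let $H_{jk}$ be the law with label $j$ and with $y$ drawn from the regression of class $k$. The clean conditional law with logit $t$ is
$$
P_t=\pi(t)H_{11}+\pi(-t)H_{00}.
$$
Since $\pi'\le1/4$, we have $\mathrm{KL}(P_t\|P_{t'})\le(t-t')^2/8$.

**Lemma S5.** *Let $J=[l,r]$ have length at most $\lambda_1$. For every $t\in J$, changes to type 1 rows can turn $P_t$ into*
$$
M_J=\pi(l)H_{11}+\pi(-r)H_{00}+\{\pi(r)-\pi(l)\}\,\frac{H_{10}+H_{01}}2 .
$$

*Proof.* The case $\epsilon_1=0$ is trivial. Otherwise, alter a type 1 row with probability $\{1-\pi(l)/\pi(t)\}/\epsilon_1$ if $z=1$, and with probability $\{1-\pi(-r)/\pi(-t)\}/\epsilon_1$ if $z=0$. These numbers lie in $[0,1]$ because $\log\pi$ is increasing and 1-Lipschitz.

To alter a row, toss a fair coin and either flip $z$ or redraw $y$ from the other regression. Starting from either $H_{11}$ or $H_{00}$, this produces $(H_{10}+H_{01})/2$. ∎

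### S.3.2 The dimension term

There is a $1/2$-separated set $\mathcal V$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$ with $\log|\mathcal V|\ge\max(\log4,cd)$. For bounded $d$, take $\pm e_2,\pm e_3$. For large $d$, use the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) if $s-1\le(p-1)/4$, and a volume argument in $s-1$ coordinates otherwise.

Let $\eta_v=\eta_0+hv$ and $J=x^\top\eta_0+[-\lambda_1/2,\lambda_1/2]$. Under $\eta_v$, apply the rule of Lemma S5 for the point of $J$ nearest to $x^\top\eta_v$, and call the resulting law $G_v$. Let $G_*$ have Gaussian predictors and conditional law $M_J$. By data processing, with $g\sim N(0,1)$,
$$
\mathrm{KL}(G_v\|G_*)\le\tfrac18\,\mathbb E\,(h|g|-\lambda_1/2)_+^2\le\tfrac18h^2e^{-\lambda_1^2/(8h^2)} .
$$
For small $c_0$, each of the choices $h=c_0\sqrt{d/n}$ and $h=c_0\epsilon_1/\tau_1$ gives $n\,\mathrm{KL}(G_v\|G_*)\le c_0^2d$. By Fano's inequality, every estimator then errs by at least $h/4$ with probability at least $1/4$, for some $v$. Thus
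$$
\mathcal M\ge c\big(\sqrt{d/n}+\epsilon_1/\tau_1\big). \tag{S7}
$$
Taking $J$ to be a point shows that the bound $c\sqrt{d/n}$ also holds for clean data.

### S.3.3 Errors in both responses

Compare $\eta=Re_1$ with $\eta'=(R-h)e_1$. Where $h|x_1|\le\lambda_1$, Lemma S5 makes the two conditional laws equal. Elsewhere, the clean conditional laws $P,P'$ have total variation distance
$$
\Delta\le h|x_1|e^{-(R-h)|x_1|}.
$$
If $\Delta\le\epsilon_2$, type 2 rows can turn both into
$$
(1-\epsilon_2)\max(P,P')+\{1-(1-\epsilon_2)(1+\Delta)\}P,
$$
because this probability measure dominates both $(1-\epsilon_2)P$ and $(1-\epsilon_2)P'$. This is the two-point device of Chen, Gao and Ren (2018). Hence $\mathcal M\ge h/2$ whenever
$$
\sup_{t>\lambda_1/h}ht\,e^{-(R-h)t}\le\epsilon_2. \tag{S8}
$$

Condition (S8) always holds for $h=c\epsilon_2$ with $c$ small. Now fix $\gamma\in(0,1)$ and take $h=(1-\gamma)\lambda_1/\tau_2$. As $\tau_2\to\infty$ with $\epsilon_2>0$, the supremum is at most
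$$
\lambda_1e^{\lambda_1}e^{-R\tau_2/(1-\gamma)}=o(\epsilon e^{-R\tau_2})=o(\epsilon_2).
$$
Therefore
$$
\mathcal M\ge(1-o(1))\lambda_1/(2\tau_2)\qquad\text{as }\tau_2\to\infty. \tag{S9}
$$
When $\tau_2$ is bounded, $\epsilon_2\ge c\epsilon$. Since $\tau_2\ge1/R$, in all cases
$$
\mathcal M\ge c(\epsilon_2+\epsilon_1/\tau_2). \tag{S10}
$$

### S.3.4 A simplex of alternatives

Fix $k\ge2$ with $k+1\le p$, and let $\eta_j=\eta_0+he_{j+1}$ for $1\le j\le k$.

Suppose that the $k$ sample laws can be brought within total variation distance $0.1$ of the first. Let an estimator attain radius $r$ with probability $0.9$ under each. Under the first law, the expected number of $\eta_j$ within $r$ of $\hat\eta$ is then at least $0.8k$. Any $m$ of these points have circumradius $h\sqrt{1-1/m}$. So
$$
\mathcal M\ge h\sqrt{1-1/\lceil0.8k\rceil}. \tag{S11}
$$

Put $g_j=x_{j+1}$, $V=\max_j|g_j|$ and $D=\{h(\max_jg_j-\min_jg_j)>\lambda_1\}$. Off $D$, apply Lemma S5 with $J=[\min_jx^\top\eta_j,\max_jx^\top\eta_j]$. Let $f_j$ be the clean density under $\eta_j$, for $0\le j\le k$. The altered densities $\tilde f_1,\dots,\tilde f_k$ coincide off $D$, and $\tilde f_j=f_j$ on $D$.

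If $h=(1-\gamma)\lambda_1/(2T)$, then $\Gamma(D)\le k^2e^{-T^2/(1-\gamma)^2}$. Hölder's inequality gives
$$
\mathbb E\big[(1+V)^2e^V\mathbf 1_D\big]\le C_{k,\gamma}\,\Gamma(D)^{1-\gamma}\le C'_{k,\gamma}\,e^{-(1+\gamma)T^2}. \tag{S12}
$$

*Sampling noise.* Take $T=\tau_1$, and assume $N\to\infty$ and $\log d=o(\log N)$. Then
$$
n\,\mathrm{KL}(\tilde f_j\|\tilde f_1)\le\tfrac12nh^2\,\mathbb E[V^2\mathbf 1_D]=O(n\epsilon^2N^{-1-\gamma})=O(dN^{-\gamma})\to0. \tag{S13}
$$
By Pinsker's inequality, (S11) applies.

*Predictor errors.* The rows not of type 3 contribute the subdensity $u_j=\tilde f_j-\epsilon_3f_j$. Let $u_*=\max_ju_j$. Since $e^{-hV}\le f_j/f_0\le e^{hV}$,
$$
0\le u_*-u_j\le(\mathbf 1_D+\epsilon_3)\max_{1\le i\le k}|f_i-f_j|\le2hVe^V(\mathbf 1_D+\epsilon_3)f_0 .
$$
Write $[f]$ for the $(y,z)$-marginal of $f$. Under $f_0$, the variables $g_j$ are independent of $(y,z)$. Also $[f_j]\ge\mathbb E(e^{-V})[f_0]$. It follows that $[u_*-u_j]\le\epsilon_3[f_j]$, provided that, for a suitable constant $C_k$,
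$$
C_k\,h\,\big\{\mathbb E[Ve^V\mathbf 1_D]+\epsilon_3\big\}\le\epsilon_3. \tag{S14}
$$

Assume (S14) and put $\rho=\epsilon_3[f_j]-[u_*-u_j]\ge0$. By permutation symmetry of $g_1,\dots,g_k$, this function does not depend on $j$. Let $\varphi_p$ be the density of $\Gamma$. The subdensity $u_*-u_j+\varphi_p(x)\rho(y,z)$ has $(y,z)$-marginal $\epsilon_3[f_j]$. Type 3 rows can therefore produce it by redrawing $x$ alone. The observed density is then $u_*+\varphi_p\rho$ for every $j$, and (S11) applies.

Take $T=\tau_3$ with $\epsilon_3>0$. Since $h\le\epsilon/\tau_3$ and $\epsilon_3=\epsilon e^{1-\tau_3^2}$, (S12) gives (S14) once $\tau_3$ is large in terms of $k$ and $\gamma$. Condition (S14) also always holds for $k=2$ and $h=c\epsilon_3$. Arguing as for (S10), we obtain
$$
\mathcal M\ge c(\epsilon_3+\epsilon_1/\tau_3). \tag{S15}
$$

### S.3.5 Completion of the lower bounds

Since $\tau\ge\min(1,1/R)$, the bounds (S7), (S10) and (S15) prove part 1.

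If $\tau\to\infty$, then $\lambda_1/\lambda\to1$. When $\tau=\tau_2$, use (S9). When $\tau=\tau_1$ or $\tau=\tau_3$, use (S11) with $h=(1-\gamma)\lambda_1/(2\tau)$. Every fixed $k$ is eventually available because $p\to\infty$. Letting $k\to\infty$ and $\gamma\to0$ proves part 2. ∎

## S.4 Proof of Theorem 2

### S.4.1 The contaminated response is known

The lower bounds follow from Section S.3.2 with clean data. For the upper bounds, use the coarse tolerances and work on the event (S1). As before, we may assume $a\le1$.

Suppose only $y$ is contaminated. Choose $\hat\theta_Y\in\Theta$ with $|P_{\hat\theta_Y}(E)-G_n(E)|\le a$ for all $E=A\times\mathbb R\times\{1\}$ in $\mathcal E$. The true parameter qualifies. The first step of Lemma S1 gives $\|\hat\eta_Y-\eta\|\le Ca$.

Suppose only $z$ is contaminated. Choose an accepted $\hat\theta_Z$ with $|P_{\hat\theta_Z}(E)-G_n(E)|\le a$ for all $E=A\times I\times\{0,1\}$ in $\mathcal E$. Again the true parameter qualifies. We claim that $\|\hat\theta_Z-\theta\|\le Ca$.

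If not, there is a sequence of compatible pairs whose probabilities on these sets differ by at most $2a$, and for which $\|\theta-\theta'\|/a\to\infty$. Then $a\to0$. Pass to a convergent subsequence in $\mathbb R^m$.

By Lemma S2, the two limits share $\beta$ and $\omega$. They also give the same law to $(x,y)$, since they agree on boxes. Where $x^\top\beta\ne x^\top\omega$, the conditional mean of $y$ determines $\pi(x^\top\eta)$, and the conditional variance then determines $\sigma$. So the limits coincide.

Let $(\dot\beta,\dot\omega,\dot\eta,\dot\sigma)$ be a limit point of $(\theta'-\theta)/\|\theta'-\theta\|$. At the common limit, the derivative of the density of $(x,y)$ in this direction integrates to zero on every bounded box. Hence it vanishes identically:
$$
\pi'(x^\top\eta)\,x^\top\dot\eta\,(\phi_1-\phi_0)+\pi(x^\top\eta)\big(\sigma\dot\sigma\phi_1''-x^\top\dot\beta\,\phi_1'\big)+\pi(-x^\top\eta)\big(\sigma\dot\sigma\phi_0''-x^\top\dot\omega\,\phi_0'\big)=0 .
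$$
Here $\phi_1,\phi_0$ are the two normal densities of $y$, and their primes denote derivatives in $y$.

When $x^\top\beta\ne x^\top\omega$, the six functions $\phi_j,\phi_j',\phi_j''$ are linearly independent, because a nonconstant exponential is not a ratio of polynomials. This holds for almost every $x$, so the direction is zero. That contradicts its unit norm and proves the claim.

### S.4.2 The contaminated response is unknown

With probability at least $0.9$, (S1) holds for both pairs of tolerances. Let $K$ be the set of $\eta$-components accepted under the fine pair. It contains $\eta$. By Lemma S3 with $\epsilon_2=0$,
$$
\operatorname{diam}K\le(1+o(1))\lambda/(\sqrt2\,\tau_1).
$$
One of $\hat\eta_Y,\hat\eta_Z$ is within $\rho=C\sqrt{d/n}$ of $\eta$. Average those of the two that exist and lie within $\rho$ of $K$. The error is at most $\frac12\operatorname{diam}K+\rho$. Since $\rho=C\epsilon/\sqrt N=o(\lambda/\tau_1)$, the upper bound follows.

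For the lower bound, use Section S.3.4 with $k=2$ and $T=\tau_1$, but remove the coin. Under $\eta_1$, always alter a row by redrawing $y$. Under $\eta_2$, always alter it by flipping $z$. The two laws belong to the two models in the union.

Off $D$, the two logits are the endpoints of $J=[l,r]$. If $x^\top\eta_1=r$, the first rule moves mass $\pi(r)-\pi(l)$ from $H_{11}$ to $H_{10}$, and the second moves the same mass from $H_{00}$ to $H_{10}$. If $x^\top\eta_1=l$, both rules move this mass to $H_{01}$. In either case the conditional laws coincide off $D$.

Thus (S13) still holds, and (S11) gives
$$
\mathcal M_{Y\cup Z}\ge h/\sqrt2=(1-\gamma)\lambda/(\sqrt8\,\tau_1)
$$
eventually. Letting $\gamma\to0$ completes the proof. ∎

## S.5 Proof of Proposition 1

The summands of $Q_\alpha$ are sums of products of label indicators and bounded monotone transforms of linear forms or of their absolute values. They therefore form a Glivenko–Cantelli class. Almost surely, every finite limit point of $\hat\eta_{\rm DPD}$ minimizes the population loss profiled over the two regression vectors.

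The regression error $\xi$ is independent of $(x,z)$ and has law $(1-\epsilon)N(0,\sigma^2)+\epsilon N(0,4\sigma^2)$. The function $t\mapsto\mathbb E\,e^{-\alpha(\xi-t)^2/(2\sigma^2)}$ is largest at $t=0$. Its value there is $\kappa/\sqrt{1+\alpha}$, where
$$
\kappa=1-\epsilon\Big(1-\sqrt{\tfrac{1+\alpha}{1+4\alpha}}\Big).
$$
So the true $(\beta,\omega)$ is optimal for every candidate $\tilde\eta$. Put $\pi_\pm=\pi(\pm x^\top\eta)$ and $\tilde\pi_\pm=\pi(\pm x^\top\tilde\eta)$. The profiled loss, multiplied by $\sqrt{1+\alpha}$, is
$$
\Lambda(\tilde\eta)=\mathbb E\Big[\tilde\pi_+^{1+\alpha}+\tilde\pi_-^{1+\alpha}-\kappa\big(1+\tfrac1\alpha\big)\big(\pi_+\tilde\pi_+^\alpha+\pi_-\tilde\pi_-^\alpha\big)\Big].
$$
Differentiating gives
$$
\eta^\top\nabla\Lambda(\eta)=(1+\alpha)(1-\kappa)\,\mathbb E\big[\pi_+\pi_-(\pi_+^\alpha-\pi_-^\alpha)\,x^\top\eta\big].
$$
The expectation is a positive continuous function of $\|\eta\|\in[R/B,R]$. Hence $\|\nabla\Lambda(\eta)\|\ge c'_\alpha\epsilon$.

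The integrand of $\Lambda$ has a bounded second derivative in the logit $x^\top\tilde\eta$. So $\nabla\Lambda$ is Lipschitz with a constant $C_\alpha$ depending only on $\alpha$. The gradient vanishes at every minimizer, and every minimizer is therefore at distance at least $c'_\alpha\epsilon/C_\alpha$ from $\eta$. ∎
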